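# LINEAR-TIME APPROXIMATE SEPARATION OF ALL COMPACT INEQUALITIES FOR THE THREE-INDEX ASSIGNMENT POLYTOPE

Claude

*Autonomous unpublished manuscript*

### Abstract

Balas and Qi separated three classes of facets of the three-index assignment polytope in linear time. Call an inequality $ax\le b$ with $a\ge 0$ *$c$-compact* if, for infinitely many $n$, all its copies in order $n$ are implied by one relaxation that has an extended formulation with at most $n^c$ inequalities, symmetric or not. For fixed $c$ and $\varepsilon>0$, we give a deterministic linear-time algorithm that either cuts off a given fractional point, or establishes that the point violates no $c$-compact inequality by more than a factor $1+\varepsilon$. The same guarantee is obtained for the lifted odd holes of all lengths together. For maximization with nonnegative weights, a second linear-time algorithm computes a bound whose worst-case ratio is at most $1+\varepsilon$ times the integrality gap of any sequence of relaxations of size $n^c$. The constants hidden in the running times are very large.

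**Keywords:** Three-index assignment, Separation, Extended formulations, Odd holes

## 1. Introduction

Let $V$ be the union of three disjoint sets of $n$ indices each, and let $E$ consist of the $n^3$ triples that take one index from each set. In maximization form, the three-index assignment problem of order $n$ is

$$\begin{aligned}\max\ &\sum\{w_ex_e:e\in E\},\\ \text{s.t. }&\sum\{x_e:e\ni v\}=1,\quad\forall v\in V,\\ &x_e\in\{0,1\},\quad\forall e\in E.\end{aligned}\tag{1.1}$$

We write $P$ for the feasible set of its linear relaxation and $P_I$ for the convex hull of its solutions.

Balas and Saltzman [3] found facets of $P_I$ arising from cliques and odd holes, and used facets to strengthen the bounds in an exact algorithm [4]. Their lifted odd hole inequalities include

$$\sum\{x_e:|e\cap Q|\ge2\}\le h,\qquad Q\subseteq V,\ |Q|=2h+1.\tag{1.2}$$

Balas and Qi [2] separated the clique facets, and (1.2) with $h=2$, in $O(n^3)$ steps, which is linear time. Their idea was that a violated inequality must involve large partial sums of $x$, and that few sums can be large. For $h\ge3$ they obtained $O(n^{h+1})$ steps for a subclass, and suggested that the full class may cost more. Gwan and Qi [14] separated a further class in linear time, and Dokka, Mourtos and Spieksma [8] reached time linear in the support of $x$ for two classes.

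These results treat one class at a time. General methods have much higher cost. Mastrolilli [18] approximates any fixed Chvátal closure of a packing problem within $1+\varepsilon$ by a semidefinite program, and Eisenbrand, Fiorini, Rohwedder and Wei [10] do so by a linear program. In both cases the exponent of the size grows with $1/\varepsilon$. For linear programs this is unavoidable, even for matchings in graphs [21].

We show that, once a fixed relative error is allowed, linear-time separation can keep up with polynomial-size linear programming in the following sense. Let $ax\le b$ be an inequality of order $m$ with $a\ge0$. A *copy* of it in order $n\ge m$ is obtained by mapping each of the three index sets injectively into its larger counterpart and giving all other triples coefficient 0.

**Definition 1.1.** The inequality is *$c$-compact* if, for infinitely many $n$, there is a linear system with at most $n^c$ inequalities, and any number of equations and auxiliary variables, whose projection contains the polytope $P_I$ of order $n$ and satisfies every copy.

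Here $c$ is fixed while $m$ is arbitrary. For suitable $c$, the $c$-compact inequalities include all valid inequalities with nonnegative integer coefficients and bounded right-hand side, and so (1.2) for each fixed $h$.

In Section 2 we characterize compact inequalities by the form of their slack. In Section 3 we attach to each $x\in P$ a linear system of size $O(n)$ which controls all $c$-compact inequalities up to a factor $1+\varepsilon$. Section 4 contains the main result (Theorem 4.3): for fixed $c$ and $\varepsilon$, in $O(n^3)$ steps one can either find a valid inequality violated by $x$, or conclude that $ax\le(1+\varepsilon)b$ for every $c$-compact inequality. In Section 5 we obtain the corresponding bound on (1.1), for $w\ge0$, also in $O(n^3)$ steps (Theorem 5.5).

Section 2 is a counterpart for matchings of the theorem of Chan, Lee, Raghavendra and Steurer [6] on constraint satisfaction. Lower bounds for the odd set inequalities of graphs are due to Rothvoss [19] and Sinha [21]. For linear-time algorithms with particular approximation ratios, see Duan and Pettie [9] on graphs and Hajiaghayi and Mittal [15] on set packing.

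The proofs apply to any hypergraph $H=(V,E)$ whose edges have a fixed size $k\ge2$. A *matching* $M$ is a set of disjoint edges, and $V(M)$ is their union. For nonempty $S\subseteq V$ put $x(S)=\sum\{x_e:e\supseteq S\}$, abbreviated to $x(v)$ and $x(uv)$ for one or two vertices. Let

$$P(H)=\{x\ge0:x(v)\le1,\ \forall v\in V\}.$$

The *slack* of $ax\le b$ is the function $b-\sum_{e\in M}a_e$ of the matching $M$. In (1.1) every matching extends to an assignment, so a valid inequality with $a\ge0$ has nonnegative slack. A step is an arithmetic operation, a comparison or a memory access. In Section 5, reading the binary exponent of a number also counts as a step.

## 2. Inequalities Implied by Small Linear Programs

A *pattern* is a pair $(F,T)$, where $F$ is a matching and $T\subseteq V\setminus V(F)$. Its *size* is $|F|+|T|$. Let $[F,T]$ be the function of a matching $M$ that equals 1 if $F\subseteq M$ and $T\cap V(M)=\emptyset$, and 0 otherwise. Write $[F]=[F,\emptyset]$, and put $[F]=0$ if $F$ is not a matching. By inclusion and exclusion,

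$$[F,T]=\sum_G(-1)^{|G|}[F\cup G],\tag{2.1}$$

where $G$ ranges over the sets of at most $|T|$ edges, each of which meets $T$.

A function is *$d$-conical* if it is a nonnegative combination of functions $[F,T]$ of size at most $d$. For example, a nonnegative function that depends only on the edges of $M$ meeting a fixed set $X$ is $|X|$-conical, being a combination of the functions $[F,X\setminus V(F)]$.

The functions $[F]$, for $F$ a matching, are linearly independent. Hence any numbers $y_F$, $|F|\le d$, define a linear functional $y$ on their span. For $d\ge1$, let $K_d$ be the set of vectors $(y_{\{e\}})_{e\in E}$ for which

$$y_\emptyset=1,\qquad y([F,T])\ge0\ \text{ for all patterns of size at most }d.$$

This is a relaxation in the manner of Sherali and Adams [20]. It is convex, lies in $P(H)$, contains all matchings, and satisfies every inequality whose slack is $d$-conical.

Let $[q]=\{1,\dots,q\}$. For $\phi\in[q]^V$ put $\phi(e)=\{(v,\phi_v):v\in e\}$. Let $H^q$ be the hypergraph on $V\times[q]$ formed by all these sets.

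**Theorem 2.1.** *Let $a\ge0$. Suppose that for infinitely many $q$ there are $N\le q^c$ and nonnegative functions $f_i,g_i$ such that*

$$b-\sum\{a_e:\phi(e)\in Y\}=\sum_{i=1}^Nf_i(\phi)g_i(Y)\tag{2.2}$$

*for all $\phi\in[q]^V$ and all matchings $Y$ of $H^q$. Then the slack of $ax\le b$ is $d$-conical, with $d=\lceil6kc\rceil$.*

The point is that $d$ does not depend on the size of $H$. The proof exposes coordinates on which $f_i$ is concentrated, as in [12], and then evaluates (2.2) at a single random $Y$. It uses an elementary concentration bound of the kind studied in [17].

**Lemma 2.2.** *Let $h\ge0$ be a function on a product $\Omega_1\times\dots\times\Omega_m$ of finite sets. Suppose that whenever $j\ge0$ coordinates are fixed, the average of $h$ over the others is at most $p^{j/2}$. Draw $p$ independent uniform samples from each factor, and let $\hat h$ be the average of $h$ over the resulting $p^m$ points. Then for every positive integer $t$,*

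$$\Pr\big[\,|\hat h-\mathbf Eh|>p^{-1/8}\,\big]=O(p^{-t/4}),$$

*where the constant depends only on $m$ and $t$.*

**Proof:** The moment $\mathbf E(\hat h-\mathbf Eh)^{2t}$ is the average, over index vectors $i^1,\dots,i^{2t}\in[p]^m$, of $\mathbf E\prod_s(h_s-\mathbf Eh)$. Here $h_s$ is the value of $h$ at the samples indexed by $i^s$. Let $r_s$ count the samples used by $i^s$ that were used by an earlier vector, and let $r=\sum r_s$.

A term vanishes unless every vector shares a sample with another. In that case sharing splits the vectors into at most $t$ connected groups, so $r\ge t$. We have $|h_s-\mathbf Eh|\le h_s+1$. Averaging over the new samples of $i^{2t},\dots,i^1$, in this order, bounds the term by

$$\prod_s(p^{r_s/2}+1)\le4^tp^{r/2}.$$

The fraction of terms with a given $r$ is $O(p^{-r})$. So the moment is $O(p^{-t/2})$, and Markov's inequality gives the claim. ∎

**Proof of Theorem 2.1:** We keep $H$, $a$ and $b$ fixed and let $q\to\infty$. Put $p=\lfloor q^{1/3}\rfloor$. Discard zero terms and scale so that $\max f_i=1$. Since the left side of (2.2) is at most $b$, we then have $g_i\le b$.

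Call the edges and the singletons of $V$ *cells*. Matchings correspond to partitions $\Pi$ of $V$ into cells. If $\mathcal F$ is a family of disjoint cells, the condition $\mathcal F\subseteq\Pi$ is a pattern of size $|\mathcal F|$.

We first decompose each $f=f_i$. Let $f_X(\phi)$ be the average of $f$ over the points that agree with $\phi$ on $X$. Call a nonempty $J\subseteq V\setminus X$ *dense* for $(X,\phi)$ if

$$f_{X\cup J}(\phi)>p^{|J|/(2k)}f_X(\phi).$$

Given $\phi$ and $\Pi$, start with $X_0=\emptyset$. As long as there is a dense set for $(X_{s-1},\phi)$, let $J_s$ be the first one in a fixed order, let $\mathcal F_s$ consist of the cells of $\Pi$ that meet $J_s$, and add these cells to $X_{s-1}$ to get $X_s$.

Call $\eta=(J_1,\mathcal F_1,J_2,\mathcal F_2,\dots)$ the *history*. Put $|\eta|=\sum|J_s|$ and $\mathcal F(\eta)=\bigcup\mathcal F_s$, so that $|\mathcal F(\eta)|\le|\eta|$. The number of possible histories is bounded in terms of $H$.

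Let $A_{i\eta}$ be the set of $\phi$ for which each $J_s$ is the first dense set for $(X_{s-1},\phi)$, and no set is dense at the end. This set does not depend on $\Pi$. For each $\Pi$, the sets $A_{i\eta}$ with $\mathcal F(\eta)\subseteq\Pi$ partition $[q]^V$.

Whether $J_s$ is dense depends only on the coordinates in $X_s$. For uniform $\phi$, given the coordinates in $X_{s-1}$, it has probability at most $p^{-|J_s|/(2k)}$ by Markov's inequality. Thus

$$\Pr[\phi\in A_{i\eta}]\le p^{-|\eta|/(2k)}.\tag{2.3}$$

Next, for each cell $C$ draw $p$ independent uniform samples from $[q]^C$. For a family $\mathcal F$ of disjoint cells, let $\mathbf E_{\mathcal F}$ denote expectation over the following $\phi$: on each cell of $\mathcal F$ it is a random one of the $p$ samples, and elsewhere it is uniform, all choices being independent. We claim that with probability tending to 1 the samples have three properties.

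(a) At each vertex, the values of all samples of all cells containing it are distinct.

(b) For every $\Pi$, $\ \sum_i\sum_{|\eta|>d}\mathbf E_\Pi[1_{A_{i\eta}}]\le p^{-1/(4k)}$.

(c) For all $i$, $\eta$ and $\Pi\supseteq\mathcal F(\eta)$,

$$\big|\mathbf E_\Pi[f_i1_{A_{i\eta}}]-\mathbf E_{\mathcal F(\eta)}[f_i1_{A_{i\eta}}]\big|\le p^{-1/8}\,\mathbf E_{\mathcal F(\eta)}[f_i].$$

Property (a) fails with probability $O(p^2/q)$. By (2.3), the sum in (b) has expectation $O(p^{3c-(d+1)/(2k)})=O(p^{-1/(2k)})$, so Markov's inequality applies.

For (c), let $X$ be the union of $\mathcal F(\eta)$, and fix $\phi$ on $X$. If $f_X(\phi)=0$, this choice contributes nothing. Otherwise regard $h=f1_{A_{i\eta}}/f_X(\phi)$ as a function of the cells in $\Pi\setminus\mathcal F(\eta)$. Fix $j$ of these cells, with union $J$. If $J$ is dense, then $h$ vanishes. If not, the average of $h$ is at most $p^{|J|/(2k)}\le p^{j/2}$. So Lemma 2.2 applies. There are $O(Nq^{|V|})$ such functions $h$, and for large $t$ the probability that any of them deviates by more than $p^{-1/8}$ tends to 0. Multiplying by $f_X(\phi)$ and averaging over the samples on $\mathcal F(\eta)$ gives (c).

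Fix samples satisfying (a)–(c). By (a), the samples of the edges form a matching $Y$ of $H^q$. Moreover, for every $\phi$ occurring in $\mathbf E_\Pi$, we have $\phi(e)\in Y$ exactly when $e\in\Pi$. Applying $\mathbf E_\Pi$ to (2.2) gives

$$b-\sum_{e\in\Pi\cap E}a_e=\sum_{|\eta|\le d,\ \mathcal F(\eta)\subseteq\Pi}\beta_\eta+o(1),\qquad\beta_\eta=\sum_ig_i(Y)\,\mathbf E_{\mathcal F(\eta)}[f_i1_{A_{i\eta}}].$$

Indeed, the long histories contribute at most $bp^{-1/(4k)}$ by (b). Each short history causes an error of at most $bp^{-1/8}$ by (c), because $\sum_ig_i(Y)f_i(\phi)\le b$ for all $\phi$.

The numbers $\beta_\eta$ are nonnegative and do not depend on $\Pi$. Hence the slack is a limit of $d$-conical functions. These form a finitely generated cone, which is closed. ∎

For problem (1.1) this yields

**Theorem 2.3.** *The slack of a $c$-compact inequality is $\lceil18(c+4)\rceil$-conical. Conversely, an inequality with $a\ge0$ and $d$-conical slack is $(3d+1)$-compact.*

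**Proof:** Let the inequality have order $m$, take a system of order $n$ as in Definition 1.1, and put $q=\lfloor n/m\rfloor$. Then $H^q$ lies in the hypergraph of order $n$, and every $\phi$ defines a copy.

We argue as in Yannakakis [22]. Extend each matching $Y$ to an assignment $Y^+$, and lift $Y^+$ to a solution of the system. By Farkas' lemma, the slack of the copy at $Y^+$ is a nonnegative combination of 1 and the slacks of the system at that solution, with multipliers depending only on $\phi$. The slack at $Y$ exceeds it by the coefficients of the triples in $Y^+\setminus Y$, which adds $n^3$ nonnegative products. So (2.2) holds with $N\le n^c+n^3+1\le q^{c+4}$ for large $n$.

Conversely, when a pattern function $[F,T]$ is copied into order $n$, it becomes $[F]$ times a nonnegative function of the edges meeting $T$. This is still $d$-conical. So all copies hold on the set $K_d$ of order $n$, which is defined by $O(n^{3d})$ inequalities. ∎

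## 3. Local Systems Associated with a Fractional Point

Fix $k$, $d$ and $0<\varepsilon<1/3$, and put $m=kd$. Let $x\in P(H)$, let $\Gamma$ be a graph on $V$, and let $\rho\ge k$. Distances are measured in $\Gamma$, and $B_v$ is the ball of radius $m\rho$ around $v$.

A *piece* is a nonempty connected set of at most $k$ vertices, and a *packing* is a set of disjoint pieces. The *pieces of an edge* $e$ are the components of the subgraph of $\Gamma$ induced by $e$. For a matching $F$, let $\bar F$ be the packing formed by the pieces of its edges. Put

$$\bar x_f=\sum\{x_e:f\text{ is a piece of }e\}.$$

For each vertex $v$ and each packing $N$ inside $B_v$, introduce a variable $\mu_v(N)\in[0,1]$. Write $\mu_v[A]=\sum_{N\supseteq A}\mu_v(N)$. The *local system* of $(\Gamma,\rho)$ is

$$\mu_v[\emptyset]=1,\tag{3.1}$$

$$\mu_u[A]=\mu_v[A]\quad\text{for }u\ne v\text{ and nonempty packings }A\text{ inside }B_u\cap B_v,\tag{3.2}$$

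$$\mu_v[\{f\}]=\bar x_f\quad\text{for pieces }f\ni v.\tag{3.3}$$

At an isolated vertex these equations have a unique solution, which lies in $[0,1]$ since $x(v)\le1$. We always use that solution, and omit such vertices from the system. Given $\mu$ and a tolerance $\delta$, call $v$ *faulty* if some equation involving $\mu_v$ fails by more than $\delta$.

**Algorithm 3.1.** Let $L=\lceil k/\varepsilon\rceil$, and let $\rho_l\ge k$ and $\theta_l>0$, $l=1,\dots,L$, be constants.

Step 1. Compute the nonzero sums $x(uv)$. Let $\Gamma_1$ have no edges.

Step 2. For $l=1,\dots,L$, join distinct $u,v$ in $\Gamma_{l+1}$ if their distance in $\Gamma_l$ is at most $\rho_l$, or if $x(uv)\ge\theta_l$.

Step 3. Form the local systems of $(\Gamma_l,\rho_l)$, $l=1,\dots,L$, in separate variables. Write them together as

$$D\mu=t(x).\qquad∎\tag{3.4}$$

Once the graphs are fixed, $t$ is an affine function.

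**Theorem 3.2.** *There are constants $\rho_l,\theta_l,\delta$, depending only on $k,d,\varepsilon$, with the following property. Let $x\in P(H)$, let $\mu$ be any vector with entries in $[0,1]$, and let $Z$ be the set of vertices that are faulty in some system of (3.4). Then there is $x'\in K_d$ with*

$$x'_e\ge(1-3\varepsilon)x_e\quad\text{for every edge }e\text{ disjoint from }Z.$$

*The system (3.4) has $O(\sum_ex_e)$ rows and columns, each with a bounded number of nonzero entries, all equal to $\pm1$. It is built in $O(|V|+|\mathrm{supp}\,x|)$ steps from a list of the positive components of $x$.*

Two lemmas about a single graph $\Gamma$ lead to this theorem. The first makes distant pieces independent by clustering at a random scale; random partitions serve a similar purpose in [7]. The second joins pieces into edges. The idea of splitting edges along pairs with large $x(uv)$ goes back to Kahn and Kayll [16].

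Call a packing *small* if it covers at most $m$ vertices, none of them faulty.

**Lemma 3.3.** *For every $\Delta$ there is $g>0$ such that, for every $\tau>0$, there are $\rho,\delta$ with the following property. If $\Gamma$ has maximum degree at most $\Delta$, then for any $x\in P(H)$ and any $\mu$ there is a function $\zeta$ from small packings to $[g,1]$, with $\zeta(\emptyset)=1$, such that*

*(i) $z_f:=\zeta(\{f\})\ge(1-\varepsilon)\bar x_f$;*

*(ii) $\zeta(A\cup\{f\})=\zeta(A)z_f$ if $f$ is at distance more than $\rho$ from every piece of $A$;*

*(iii) for every set $U$ of at most $m$ vertices, none faulty, there is a random packing $N$ with $|\Pr[A\subseteq N]-\zeta(A)|\le\tau$ for every small $A$ whose pieces all meet $U$.*

**Proof:** Each vertex lies in at most $\Delta'$ pieces, where $\Delta'$ depends only on $\Delta$ and $k$. Select every piece independently with probability $1/2$, and keep the selected pieces that meet no other selected piece. The resulting packing $N_0$ contains any given small packing with probability at least $2^{-m\Delta'}$. Put $\gamma=\varepsilon2^{-m\Delta'}$ and $g=\gamma^m$, and require $\delta\le\gamma/2$.

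Let $v$ not be faulty. Scaling $\mu_v$ to total mass 1 changes each $\mu_v[A]$ by at most $\delta$. Let $\tilde\mu_v$ be the mixture of this distribution, with weight $1-\varepsilon$, and the distribution of the part of $N_0$ inside $B_v$, with weight $\varepsilon$. For vertices $u,v$ that are not faulty, small $A$ inside their balls, and $f\ni v$, we get

$$\tilde\mu_v[A]\ge\gamma,\qquad|\tilde\mu_u[A]-\tilde\mu_v[A]|\le3\delta,\qquad\tilde\mu_v[\{f\}]\ge(1-\varepsilon)\bar x_f.$$

Let $r_s=3^sk$ for $s=1,\dots,S$, and put $\rho=r_S$. The *$s$-clusters* of a small packing are its components when pieces at distance at most $r_s$ are linked. A cluster $C$ lies inside $B_v$, where $v$ is its first vertex in a fixed order of $V$. Put $z(C)=\tilde\mu_v[C]$, and

$$\zeta(A)=\frac1S\sum_{s=1}^S\ \prod\{z(C):C\text{ is an }s\text{-cluster of }A\}.$$

Then $g\le\zeta\le1$, and (i) and (ii) hold.

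For (iii), call $s$ *good* if no two vertices of $U$ have distance in $(r_s,3r_s]$. At most $m^2$ values of $s$ are not good. For good $s$, having distance at most $r_s$ is an equivalence relation on $U$. Pieces that meet the same class are within distance $r_s$. Pieces that meet different classes have distance more than $3r_s-2k>r_s$.

Choose $s$ uniformly. If it is not good, let $N=\emptyset$. Otherwise, independently for each class, take a vertex $u$ of the class, sample from $\tilde\mu_u$, and keep the pieces that meet the class. Every piece meeting the class lies inside $B_u$, and the union $N$ of the kept pieces is a packing.

For good $s$, the $s$-clusters of $A$ are exactly its pieces grouped by class. So, given $s$, the probability that $A\subseteq N$ differs from the $s$-th product in $\zeta(A)$ by at most $3m\delta$. The total error is at most $m^2/S+3m\delta$, and we choose $S$ and $\delta$ to make this at most $\tau$. ∎

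Given $\theta$, call an edge *clean* if any two of its vertices $u,v$ in different pieces have distance more than $\rho$ and satisfy $x(uv)<\theta$.

**Lemma 3.4.** *For every $\Delta$ there are $\rho,\theta,\delta$ with the following property. Let $\Gamma$ have maximum degree at most $\Delta$, let $x\in P(H)$ and $\mu$ be arbitrary, and let $E'$ be the set of clean edges with no faulty vertex. Then the vector equal to $(1-\varepsilon)^2x$ on $E'$ and to 0 elsewhere belongs to $K_d$.*

**Proof:** Apply Lemma 3.3 with some $\tau<g$, to be chosen later. The constants in $O(\cdot)$ below depend only on $k,d,g$, and not on $\tau,\rho,\theta$. For a matching $F\subseteq E'$ with $|F|\le d$, put

$$y_F=\zeta(\bar F)\prod_{e\in F}\frac{(1-\varepsilon)x_e}{\prod\{z_f:f\text{ is a piece of }e\}}.$$

For all other sets $F$ put $y_F=0$. By (ii), $y_{\{e\}}=(1-\varepsilon)x_e$ for $e\in E'$. It suffices to show that the numbers $y'_F=(1-\varepsilon)^{|F|}y_F$ satisfy $y'([F,T])\ge0$ for every pattern of size at most $d$.

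Fix such a pattern. We may assume $y_F>0$, since otherwise all terms arising from (2.1) vanish. We may also delete the faulty vertices from $T$, since they lie in no edge of $E'$.

Take the packing $N$ of (iii) for $U=V(F)\cup T$, and condition on $\bar F\subseteq N$. Let each piece $f\in N$ that meets $T$ independently choose at most one edge $e\in E'$ of which it is a piece, choosing $e$ with probability $(1-\varepsilon)x_e/z_f$. By (i), these probabilities sum to at most 1. Let $M'$ be the set of chosen edges. It need not be a matching, but $|M'|\le|T|\le d$.

Let $G$ range over the sets of at most $|T|$ edges of $E'$ that meet $T$. We claim that the constants can be chosen so that

$$\sum_G\Big|\frac{y_{F\cup G}}{y_F}-\Pr[G\subseteq M']\Big|\le\varepsilon^d.\tag{3.5}$$

This proves the lemma, because then (2.1) gives

$$\frac{y'([F,T])}{y'_F}=\sum_G(\varepsilon-1)^{|G|}\frac{y_{F\cup G}}{y_F}\ \ge\ \mathbf E\,\varepsilon^{|M'|}-\varepsilon^d\ \ge\ 0.$$

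Write $x^G=\prod_{e\in G}x_e$. The edges meeting $T$ have total value at most $d$, so $\sum_Gx^G\le\exp(d)$. Both quantities compared in (3.5) are $O(x^G)$. For the first this follows from $g\le\zeta\le1$. For the second, the edges of $G$ must be chosen by distinct pieces, and each edge has at most $k$ pieces.

For each edge meeting $T$, fix one of its pieces that meets $T$ and call it the *head*. Call its other pieces *tails*. Say that $G$ is *regular* if no tail of an edge in $G$ is within distance $\rho$ of $U$ or of another edge of $G$.

Consider first the irregular sets. Let $\beta$ bound the size of a ball of radius $\rho$. Suppose an edge of $E'$ meeting $T$ has a tail within distance $\rho$ of a set $X$. Then it contains one of at most $d\beta|X|$ pairs $uv$ with $u\in T$ and $v$ within distance $\rho$ of $X$, and this pair has $x(uv)<\theta$ because the edge is clean. Such edges therefore have total value at most $d\beta|X|\theta$. Every irregular set arises by adding such an edge to a set $G'$, with $X=U\cup\bigcup G'$ and $|X|\le2m$. So the irregular sets contribute $O(\beta\theta)$ to (3.5).

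Now let $G$ be regular. Its tails avoid $T$, so each of its edges can be chosen only by its head. If $F\cup G$ is not a matching, then the heads of two edges intersect, or a head meets $V(F)$. In either case both quantities are 0.

If $F\cup G$ is a matching, let $A$ be the set of heads of $G$. Let $\pi=O(x^G)$ be the product of the probabilities with which these heads choose their edges. Removing the tails one at a time by (ii), we obtain

$$\frac{y_{F\cup G}}{y_F}=\frac{\zeta(\bar F\cup A)}{\zeta(\bar F)}\,\pi,\qquad\Pr[G\subseteq M']=\frac{\Pr[\bar F\cup A\subseteq N]}{\Pr[\bar F\subseteq N]}\,\pi,$$

where the last ratio refers to $N$ before conditioning. By (iii), the two ratios differ by at most $2\tau/g$.

The sum in (3.5) is thus $O(\tau+\beta\theta)$. Choose $\tau$ first, which fixes $\rho$, $\delta$ and $\beta$, and then choose $\theta$. ∎

**Proof of Theorem 3.2:** Start with $\Delta_1=0$. Given a degree bound $\Delta_l$ for $\Gamma_l$, take $\rho_l,\theta_l,\delta_l$ from Lemma 3.4. Since $\sum_{v\ne u}x(uv)\le k$, the degrees in $\Gamma_{l+1}$ are at most

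$$\Delta_{l+1}=(\Delta_l+1)^{\rho_l}+\lceil k/\theta_l\rceil.$$

Put $\delta=\min\delta_l$. None of these constants depends on $H$ or $x$.

The graphs $\Gamma_l$ increase with $l$. If $e$ is not clean at level $l$, it has fewer pieces in $\Gamma_{l+1}$ than in $\Gamma_l$. So every edge is clean at all but at most $k-1\le\varepsilon L$ levels. Let $x'$ be the average of the $L$ vectors given by Lemma 3.4. Then $x'\in K_d$, and $x'_e\ge(1-\varepsilon)^3x_e$ whenever $e$ avoids $Z$.

As for size, a vertex that is not isolated in some $\Gamma_l$ has $x(v)\ge\min_j\theta_j$. There are $O(\sum x_e)$ such vertices, and each gives rise to a bounded number of variables and equations. The sums $x(uv)$ are found by radix sorting the pairs that occur in the support. The balls take constant time per vertex, and the numbers $\bar x_f$ take one pass over the support per level. ∎

## 4. Cuts Induced by Local Systems

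We apply the relaxation method [1] to (3.4). If the method runs for too long, its corrections add up to a cut. Let $p$ be the number of variables in (3.4), let $B\ge1$ bound the number of nonzero entries in a row or column, and put $\alpha=\delta/B$. We write $r^+=\max(r,0)$.

**Algorithm 4.1.** The input is $x\in P(H)$.

Step 1. Build (3.4) with the constants of Theorem 3.2. Set $\mu=0$ and $\lambda=0$.

Step 2. If $|t_i(x)-D_i\mu|\le\delta$ for all rows $i$, stop and accept $x$. Otherwise take a row $i$ where this fails, and let $\sigma$ be the sign of $t_i(x)-D_i\mu$. Add $\alpha\sigma D_i$ to $\mu$, truncate the entries of $\mu$ to $[0,1]$, and add $\sigma$ to $\lambda_i$.

Step 3. If at most $p/(\alpha\delta)$ updates have been made, return to Step 2.

Step 4. Write the affine function $\lambda t(z)$ as $a_0+az$. Return the inequality

$$\sum_ea_e^+z_e\le b:=\sum_j(\lambda D)_j^+-a_0.\qquad∎\tag{4.1}$$

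The cut is stored as the graphs and the vector $\lambda$. Any coefficient $a_e$, whether or not $x_e>0$, can then be evaluated in constant time from the pieces of $e$.

**Theorem 4.2.** *For fixed $k,d,\varepsilon$, Algorithm 4.1 takes $O(|V|+|\mathrm{supp}\,x|)$ steps. If it accepts, some $x'\in K_d$ satisfies $x'\ge(1-3\varepsilon)x$. Otherwise $x$ violates (4.1), and the slack of (4.1) is $d'$-conical, where $d'$ depends only on $k,d,\varepsilon$.*

**Proof:** If the algorithm accepts, Theorem 3.2 applies with $Z=\emptyset$.

Suppose it reaches Step 4, and let $\mu^*\in[0,1]^p$. Truncation does not increase the distance to $\mu^*$. Hence one update changes $\|\mu-\mu^*\|^2$ by at most

$$2\alpha\sigma D_i(\mu-\mu^*)+\alpha^2B\le-\alpha\delta+2\alpha\sigma\,(t_i(x)-D_i\mu^*).$$

The squared distance starts at $p$ or less and stays nonnegative. Summing over more than $p/(\alpha\delta)$ updates gives $\lambda t(x)>\lambda D\mu^*$. Maximizing over $\mu^*$ gives $ax>b$, so $x$ violates (4.1).

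For a matching $M$, define $\mu^M$ by letting each $\mu_v^M$ put mass 1 on the set of pieces of $\bar M$ inside $B_v$. Then $D\mu^M=t(\chi^M)$, where $\chi^M$ is the incidence vector. With $M^+=\{e\in M:a_e>0\}$, the slack of (4.1) at $M$ equals

$$\sum_j\big((\lambda D)_j^+-(\lambda D)_j\,\mu_j^{M^+}\big).$$

Each summand is nonnegative and depends only on the edges of $M$ that meet one ball. So the slack is $d'$-conical, where $d'$ bounds the sizes of the balls. In particular, the cut is valid.

It remains to count steps. There are $O(p)=O(|V|)$ updates. Each affects at most $B^2$ rows, so a list of the failing rows can be maintained in constant time per update. ∎

Theorems 2.3 and 4.2, with $d=\lceil18(c+4)\rceil$ and $\varepsilon$ rescaled, give our main result.

**Theorem 4.3.** *Fix $c$ and $\varepsilon>0$. Given $x\in P$, one can in $O(n^3)$ steps either*

*(i) find an inequality valid for $P_I$ and violated by $x$, or*

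*(ii) conclude that $ax\le(1+\varepsilon)b$ for every $c$-compact inequality $ax\le b$.*

*The inequality in (i) is $c'$-compact, where $c'$ depends only on $c$ and $\varepsilon$. If $x$ is given by its positive components and the cut is stored as above, $O(|\mathrm{supp}\,x|)$ steps suffice.* ∎

Thus the algorithm and polynomial-size linear programs have the same strength, up to the factor $1+\varepsilon$ and a change of exponent. We record three cases explicitly.

**Corollary 4.4.** *Fix a positive integer $r$ and $\varepsilon>0$. In Theorem 4.3, conclusion (ii) can be made to cover every inequality with $a\ge0$ that is*

*(a) valid for $P_I$, with integer coefficients and $b\le r$; or*

*(b) implied by $r$ rounds of the Sherali–Adams procedure on $P(H)$; or*

*(c) valid for the $r$-th Chvátal closure of $P(H)$.*

*In particular, it can be made to cover (1.2) for all $h$ at once.*

**Proof:** In case (a), a maximal matching in the support of $a$ has at most $r$ triples. The slack depends only on the triples meeting its vertices, and so is $3r$-conical.

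In case (b), the slack is a nonnegative combination of products of at most $r+1$ factors of the form $x_e$, $1-x_e$ or $1-x(v)$. Each factor depends only on the edges at one vertex, so the slack is $(r+1)$-conical.

For (c) we use the argument of [18]. Let $P^{(j)}$ be the $j$-th closure and $s$ a positive integer. We show by induction that $K_{3s}\subseteq(1+1/s)^jP^{(j)}$, which is clear for $j=0$. The closures of a packing polytope are packing polytopes. So $P^{(j)}$ is defined by nonnegativity and by cuts $ax\le\lfloor\beta\rfloor$, where $a\ge0$ is integer and $ax\le\beta$ is valid for $P^{(j-1)}$. If $\lfloor\beta\rfloor\le s$, the cut holds on $K_{3s}$ by (a). Otherwise $\beta\le(1+1/s)\lfloor\beta\rfloor$, and the induction hypothesis applies. Now take $s$ large and use Theorem 4.2.

Finally, (1.2) is obtained by halving the sum of the constraints indexed by $Q$ and rounding down. ∎

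## 5. Bounds Induced by Local Systems

For $w\ge0$, let $\mathrm{opt}(w)$ be the maximum weight of a matching, and let $\kappa_d(w)=\max\{wx:x\in K_d\}$. Passing from separation to optimization by the ellipsoid method would lose linearity. We show instead that, for weights of comparable size, a bounded number of local systems is enough.

**Theorem 5.1.** *Fix $k,d$ and $\varepsilon>0$. Given $H$ and $w\ge0$, one can compute in $O(|V|+|E|)$ steps a number $U$ with*

$$\mathrm{opt}(w)\le U\le(1+\varepsilon)\kappa_d(w).$$

The proof rests on three lemmas. Let $\nu\ge1$ be the size of a maximal matching, found greedily. Every $x\in P(H)$ has $\sum x_e\le k\nu$. The first lemma uses a local search similar to that of [5].

**Lemma 5.2.** *Let $1/\sigma$ be a fixed positive integer. Given $g\in[-1,1]^E$, one can find in linear time a point that maximizes $gx$ over $P(H)$ up to an error $O(\sigma\nu)$, where the constant in the error depends only on $k$.*

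**Proof:** Keep a multiset $X$ of edges, initially empty. Define prices $p_v=\sigma(\deg_Xv-\sigma^{-2})^+$ and $p(e)=\sum_{v\in e}p_v$. Pass repeatedly through $E$. Add a copy of $e$ if $g_e>p(e)+(k+1)\sigma$. Remove a copy, if there is one, when $g_e<p(e)-\sigma$. Stop after a pass with at most $\sigma\nu$ changes.

Prices never exceed 1, so the multiplicities of $X$, divided by $\sigma^{-2}(1+\sigma)$, form a point $x\in P(H)$. Each change increases

$$\sum_{e\in X}g_e-\sum_v\sum_{i=1}^{\deg_Xv}\sigma(i-\sigma^{-2})^+$$

by more than $\sigma$. This quantity starts at 0 and is at most $|X|\le2k\nu/\sigma^2$. Hence the number of passes is bounded.

The last pass changes degrees at no more than $k\sigma\nu$ vertices. The edges meeting these vertices have total value at most $k\sigma\nu$ in any point of $P(H)$, and no other edge admits a change. Therefore

$$gx'\le\sum_vp_v+O(\sigma\nu)\quad\text{for all }x'\in P(H),\qquad gx\ge\sum_vp_vx(v)-O(\sigma\nu).$$

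If $p_v>0$, then $(1+\sigma)x(v)\ge1$. So the two sums differ by at most $\sigma k^2\nu$. ∎

**Lemma 5.3.** *Fix $k,d,\varepsilon$. Given $w\in[0,1]^E$, one can compute in linear time a number $U$ with $\mathrm{opt}(w)\le U\le\kappa_d(w)+\varepsilon\nu$.*

**Proof:** It suffices to obtain an error $O(\varepsilon\nu)$ with a constant depending only on $k$. Define

$$R(x)=\sum_{S\ne\emptyset}x(S)^2.$$

On $P(H)$ we have $R(x)\le2^kk\nu$. By inclusion and exclusion, $\bar x_f=\sum_J(-1)^{|J|}x(f\cup J)$, where $J$ ranges over the sets of neighbours of $f$ in $\Gamma$ that lie outside $f$. This sum has a bounded number of terms, and each set of at most $k$ vertices occurs for at most $2^k$ pieces. Hence every system (3.4) satisfies

$$\|t(x)-t(x')\|^2\le C\,R(x-x')\quad\text{for all }x,x',\tag{5.1}$$

with $C$ depending only on $k,d,\varepsilon$.

Let $\gamma\le\varepsilon$ be a small positive constant. For $j=1,\dots,\lceil k/\gamma\rceil+1$, find a point $x^j\in P(H)$ that maximizes, within $\gamma\nu$, the function

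$$\Phi_j(x)=wx-\varepsilon R(x)-\sum_{i<j}\pi_i(x).$$

Then build the system $D^j\mu=t^j(x)$ on the graphs determined by $x^j$, and put

$$\pi_j(x)=\min\{\|D^j\mu-t^j(x)\|^2:0\le\mu\le1\}.$$

At the end, return $U=\min_jwx^j+(2^kk\varepsilon+\gamma)\nu$.

Each $\pi_j$ is convex and vanishes at all matchings. So $wx^j\ge\Phi_j(x^j)\ge\mathrm{opt}(w)-(2^kk\varepsilon+\gamma)\nu$ for every $j$, and $U\ge\mathrm{opt}(w)$.

The maxima $m_j$ of $\Phi_j$ are nonincreasing and lie in $[0,k\nu]$. Hence $m_j-m_{j+1}\le\gamma\nu$ for some $j\le\lceil k/\gamma\rceil$. For this $j$,

$$m_j\ge\Phi_j(x^{j+1})=\Phi_{j+1}(x^{j+1})+\pi_j(x^{j+1})\ge m_j-2\gamma\nu+\pi_j(x^{j+1}).$$

Thus $\pi_j(x^{j+1})\le2\gamma\nu$, and both $x^j$ and $x^{j+1}$ maximize $\Phi_j$ within $2\gamma\nu$. At their midpoint, $\Phi_j$ exceeds the mean of its two values by at least $\varepsilon R(x^j-x^{j+1})/4$. So $R(x^j-x^{j+1})\le8\gamma\nu/\varepsilon$, and (5.1) gives

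$$\pi_j(x^j)\le(4+16C/\varepsilon)\gamma\nu.$$

For the minimizing $\mu$, at most $2\pi_j(x^j)/\delta^2$ vertices are faulty. Neither $C$ nor $\delta$ depends on $\gamma$, so we can choose $\gamma$ to make this number at most $\varepsilon\nu$. Theorem 3.2 now gives $\kappa_d(w)\ge(1-3\varepsilon)(wx^j-\varepsilon\nu)$. Therefore $U\le\kappa_d(w)+O(\varepsilon\nu)$.

We turn to the running time. Maximizing $\Phi_j$ amounts to maximizing a concave quadratic function of $x$ and the $\mu$-variables over the product of $P(H)$ and a cube. With constants that may now depend on $\gamma$, its partial derivatives are $O(1)$ and its values are $O(\nu)$. Its quadratic part is $O(\nu)$ on any difference of feasible points.

We use the Frank–Wolfe method [11]. Maximize the linearization at the current point, by Lemma 5.2 for $x$ and coordinatewise for $\mu$, and move a fraction $\sigma$ of the way to the result. This takes linear time. It turns an error $\xi$ into at most $(1-\sigma)\xi+O(\sigma^2\nu)$. For a small enough constant $\sigma$, a bounded number of iterations brings the error below $\gamma\nu$. ∎

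**Lemma 5.4.** *Let $E_1,E_2,\dots$ be disjoint subsets of $E$, and let $x^j$ belong to the set $K_{kd}$ of $(V,E_j)$. Then there is $x\in K_d$ such that, for all $j$ and $e\in E_j$,*

$$x_e\ge x^j_e\Big(1-\sum_{i<j}\sum_{v\in e}x^i(v)\Big).$$

**Proof:** Given matchings $M_j\subseteq E_j$, form a matching $M$ by keeping each edge of $M_j$ that meets no edge of any $M_i$ with $i<j$.

Let $(F,T)$ be a pattern of size at most $d$. A vertex $v\in T$ can be covered in $M$ only by the edge $e_v$ that covers it in the earliest matching doing so. Let $X$ be the union of $V(F)$, $T$ and these edges $e_v$. Then $|X|\le kd$, and the edges of the matchings $M_j$ that meet $X$ determine both $X$ and $[F,T](M)$. Hence $[F,T](M)$ is a sum of products $\prod_j[F_j,T_j](M_j)$ of patterns of size at most $kd$.

Let $y^j$ be a functional defining $x^j$. The tensor product of the $y^j$ is nonnegative on all these products, and so defines a point $x\in K_d$. For $e\in E_j$ we have

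$$x_e=x^j_e\prod_{i<j}y^i([\emptyset,e]).$$

On matchings, $1-[\emptyset,e]$ lies in $[0,1]$ and is at most the number of covered vertices of $e$. These comparisons involve only the edges meeting $k$ vertices, so $y^i$ preserves them. Thus the $i$-th factor lies in $[0,1]$ and is at least $1-\sum_{v\in e}x^i(v)$, which gives the claim. ∎

**Proof of Theorem 5.1:** We group the weights as Gupta and Peng [13] do for graphs. Let $W=\max w_e$, which we may assume positive. Discard the edges lighter than $\varepsilon W/|V|$; this costs at most $\varepsilon W$. Fix a power of two $\beta\ge2k/\varepsilon$, and give $e$ the level $\lfloor\log_\beta(W/w_e)\rfloor$. There are $O(\log|V|)$ levels, so the edges can be grouped in linear time.

Let $\ell=\lceil1/\varepsilon\rceil+1$. For each residue $s$ modulo $\ell$, delete the levels congruent to $s$. The remaining runs of consecutive levels give nonempty blocks $E_1,E_2,\dots$, heaviest first. Within a block, the weights differ by a bounded factor. Let $x^j$ maximize $w$ over the set $K_{kd}$ of $E_j$. Lemma 5.3, with a suitably small error, gives in $O(|E_j|)$ steps an upper bound $U_{sj}\le(1+\varepsilon)wx^j$ on the matchings of $E_j$.

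The maximum weights of the blocks after $E_i$ sum to at most $2/\beta$ times the minimum weight in $E_i$. So the weight lost in Lemma 5.4 is at most

$$\sum_i\sum_vx^i(v)\sum_{j>i}\max_{e\in E_j}w_e\le\frac{2k}{\beta}\sum_iwx^i\le\varepsilon\sum_iwx^i.$$

Therefore $\sum_jU_{sj}\le\frac{1+\varepsilon}{1-\varepsilon}\kappa_d(w)$ for each $s$.

Every edge that was not discarded is present for $\ell-1$ residues. Hence

$$U=\varepsilon W+\frac1{\ell-1}\sum_s\sum_jU_{sj}$$

is at least $\mathrm{opt}(w)$. Since $W\le\kappa_d(w)$, it is at most $(1+O(\varepsilon))\kappa_d(w)$. Rescaling $\varepsilon$ finishes the proof. ∎

**Theorem 5.5.** *Fix $c$ and $\varepsilon>0$. For any instance of (1.1) with $w\ge0$, one can compute in $O(n^3)$ steps a bound $U\ge\mathrm{opt}(w)$ such that $U\le(1+\varepsilon)b$ whenever $wx\le b$ is $c$-compact.*

*In particular, suppose that for infinitely many $n$ some relaxation of $P_I$, with an extended formulation of at most $n^c$ inequalities, has integrality gap at most $\gamma$ for all nonnegative weights. Then $U\le(1+\varepsilon)\gamma\,\mathrm{opt}(w)$ on every instance of every order.*

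**Proof:** Apply Theorem 5.1 with the value of $d$ from Theorem 2.3. For the second statement, every copy of $w$ has optimum $\mathrm{opt}(w)$. So the inequality $wx\le\gamma\,\mathrm{opt}(w)$ is $c$-compact. ∎

These results have limits. Unlike the algorithms of [2], ours need a tolerance, and the cut returned need not define a facet or belong to the class that $x$ violates. The tolerance is relative to the right-hand side of an inequality written with $a\ge0$. Theorem 5.5 gives a bound and does not construct an assignment. Finally, the recursion in Theorem 3.2 produces iterated exponentials, so the algorithms are not practical as they stand. We do not know whether the dependence on $c$ and $1/\varepsilon$ can be made singly exponential.

## REFERENCES

[1] S. Agmon, "The relaxation method for linear inequalities", *Canad. J. Math.* 6 (1954) 382-392.

[2] E. Balas and L. Qi, "Linear-time separation algorithms for the three-index assignment polytope", Management Science Research Report 562, Carnegie Mellon University (1990); *Discrete Applied Math.* 43 (1993) 1-12.

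[3] E. Balas and M. J. Saltzman, "Facets of the three-index assignment polytope", *Discrete Applied Math.* 23 (1989) 201-229.

[4] E. Balas and M. J. Saltzman, "An algorithm for the three-index assignment problem", *Oper. Res.* 39 (1991) 150-161.

[5] A. Bernstein and C. Stein, "Fully dynamic matching in bipartite graphs", *Proc. ICALP* (2015).

[6] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations", *J. ACM* 63 (2016).

[7] M. Charikar, K. Makarychev and Y. Makarychev, "Integrality gaps for Sherali-Adams relaxations", *Proc. STOC* (2009).

[8] T. Dokka, I. Mourtos and F. C. R. Spieksma, "Fast separation for the three-index assignment problem", *Math. Program. Comput.* 9 (2017) 39-59.

[9] R. Duan and S. Pettie, "Linear-time approximation for maximum weight matching", *J. ACM* 61 (2014).

[10] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, "Polyhedral extended formulations that approximate the Gomory closure for packing problems", arXiv:2607.09222 (2026).

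[11] M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Res. Logist. Quart.* 3 (1956) 95-110.

[12] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas", *SIAM J. Comput.* 45 (2016) 1835-1869.

[13] M. Gupta and R. Peng, "Fully dynamic $(1+\varepsilon)$-approximate matchings", *Proc. FOCS* (2013).

[14] G. Gwan and L. Qi, "On facets of the three-index assignment polytope", *Australas. J. Combin.* 6 (1992) 67-87.

[15] M. Hajiaghayi and D. Mittal, "Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection", arXiv:2612.07662 (2026).

[16] J. Kahn and P. M. Kayll, "Fractional v. integral covers in hypergraphs of bounded edge size", *J. Combin. Theory Ser. A* 78 (1997) 199-235.

[17] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications", *Combinatorica* 20 (2000) 417-434.

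[18] M. Mastrolilli, "High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy and Chvátal-Gomory cuts", *SIAM J. Optim.* 30 (2020); arXiv:1709.07966.

[19] T. Rothvoss, "The matching polytope has exponential extension complexity", *J. ACM* 64 (2017).

[20] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", *SIAM J. Discrete Math.* 3 (1990) 411-430.

[21] M. Sinha, "Lower bounds for approximating the matching polytope", *Proc. SODA* (2018); arXiv:1711.10145.

[22] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *J. Comput. System Sci.* 43 (1991) 441-466.
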